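# A Sharp Threshold for Inference with Orthogonalized Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a panel with $J$ control units, $T_0$ pre-treatment periods and $T_1$ post-treatment periods, and let $n=\min\{T_0,T_1\}$. In a factor model with instruments, the Orthogonalized Synthetic Control Estimator of Fry (2025) is asymptotically normal when the factors are strong and the number $s$ of non-zero control weights satisfies $s\log^3(J)\log^3(n)=o(\sqrt n)$. I replace these requirements with a condition on a measure $\kappa$ of factor strength, and I show that the condition is sharp, including its constant. If $T_0\kappa^2/(2\log J)$ stays above one, an estimator that orthogonalizes against a bounded number of selected controls is $\sqrt n$-consistent and asymptotically normal, and fixed-smoothing tests based on it control size. The weights may be dense, their estimates need not converge, and $\log J$ may grow at any rate $o(T_0)$. If the ratio stays below one, no estimator is uniformly $\sqrt n$-consistent, and the minimax rate with $T_1\asymp T_0$ is $\sqrt{\log (J)/n}$.

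## 1 Introduction

The Synthetic Control Estimator (SCE) of Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010) compares a treated unit with a weighted average of controls. Inference on the average treatment effect on the treated (ATT) is difficult because the weights are numerous, constrained and often not unique. Fry (2025) uses a penalty to single out one weight vector and then makes the moment conditions Neyman orthogonal to it. His Propositions 4.1 and 4.2 give normal, $t$ and $F$ limits when the estimated weights converge quickly enough. His Corollary 4.1 establishes the $t$ limit for a factor model with instrumental variables (IV), assuming strong factors, $T_1/T_0\to a>0$ and
$$s\log^3(J)\log^3(n)/\sqrt n\to0. \tag{1}$$
This requires sparse weights and $\log J=o(n^{1/6})$. It leaves open how much of the restriction belongs to the method and how much to the problem.

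I answer this question. The relevant quantity is a number $\kappa_n$, defined in section 3, such that $\sqrt{T_0}\kappa_n$ is the largest standardized moment between the instruments and a control in the least favorable direction. Root-$n$ inference becomes possible at
$$\kappa_n=\sqrt{2\log (J)/T_0}. \tag{2}$$
Above this threshold, Corollary 4.1 gives the normal and $t$ limits without sparsity, for $\log J=o(T_0)$, and without a restriction on $T_1/T_0$. Below it, Proposition 5.1 shows that every estimator fails, even if a single control has exactly the loadings of the treated unit. The method uses an early part of the sample to select a bounded number of *anchor* controls. Both nuisance parameters are then corrected using only the anchors, so the errors in the correction do not grow with $J$.

The IV moment conditions come from Shi et al. (2021) and Fry (2024). Qiu et al. (2022) give a doubly robust version with a fixed number of uniquely identified parameters. Chernozhukov, Wüthrich and Zhu (2020) use sample splitting to obtain a $t$-test with many dense weights. Their debiasing step relies on the bias of the synthetic control being stable over time, whereas here the factor means may shift at the treatment date. Fry (2026) uses orthogonalized moments in constrained problems, again under convergence rates for the nuisance estimates.

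Non-unique nuisance parameters are also treated by Imbens, Kallus and Mao (2021), Zhang et al. (2023) and Bennett et al. (2023), who regularize toward a particular solution. The last of these allows general function classes with critical radius $o(n^{-1/3})$. The closest precedent for the anchors is Deaner (2021). He observes that a linear model with many proxies has a low-rank moment matrix, and a solution with no more non-zero entries than there are confounders. Bai et al. (2026) use sample splitting to control the size of feasibility tests for large estimated linear systems. Weak factors in panel regressions are studied by Zhu (2019) and Armstrong, Weidner and Zeleneev (2022), and Mikusheva and Sun (2022) find an identification boundary for many weak instruments. To my knowledge, none of this work gives the threshold (2) or an estimator that reaches it.

Several tools are borrowed. The selection rule combines maximum-volume bases (Awerbuch and Kleinberg, 2008) with the kernels for directional width of Agarwal, Har-Peled and Varadarajan (2004). Truncation as a route to Gaussian deviation constants goes back to Catoni (2012). The lower bound uses a mixture argument from sparse signal detection (Ingster and Suslina, 2003). As in Fry (2025), standard errors use the series estimator of Phillips (2005) and Sun (2013).

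Section 2 defines the estimator and section 3 constructs the anchors. Section 4 gives the limit theory, and section 5 shows that the threshold is sharp. Section 6 gives a version without sample splitting and compares assumptions. Proofs are in Appendix A.

## 2 Identification and Orthogonalization

### 2.1 Orthogonalization with Anchor Controls

All distributions may change with $n\to\infty$, and $c,C$ denote positive constants that do not. I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma_k(A)$ for the $k$th largest singular value and $A^+$ for the Moore–Penrose inverse. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and "wpa1" means with probability approaching one.

Unit $0$ is treated. For each $j=0,\dots,J$ we observe $b_{jt}\in\mathbb R^q$ in the pre-treatment periods $\mathcal T_0=\{1,\dots,T_0\}$ and $m_{jt}\in\mathbb R^p$ in the following $T_1$ periods $\mathcal T_1$. The dimensions $p$ and $q$ are fixed. The *main sample* consists of $\mathcal T_1$ and the last $T_*\ge cT_0$ periods of $\mathcal T_0$.

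Let $\bar b_j,\bar m_j$ be the main-sample averages and $b_j,m_j$ their expectations. Collect the columns $j=1,\dots,J$ in matrices $\bar B,\bar M,B,M$. The moment conditions for the effect $\beta$ and the weights $\delta$ are
$$b_0-B\delta=0,\qquad m_0-M\delta-\beta=0 .$$
For a $p\times q$ matrix $\eta$, define
$$w_0(\delta)=\bar b_0-\bar B\delta,\qquad z_0(\delta)=\bar m_0-\bar M\delta,\qquad \psi_0(\delta,\eta)=z_0(\delta)+\eta w_0(\delta).$$
The orthogonalized sample moment is $\psi_0(\delta,\eta)-\beta$. Let $D_0=\{\delta\in\mathbb R^J:B\delta=b_0\}$. Call a sequence $\delta_n\in D_0$ *admissible* if it is nonrandom and $\|\delta_n\|_1$ is bounded.

**Assumption 2.1**

1. $B$ has rank $r\ge1$ and $D_0$ is non-empty. The matrix $\eta_0=-MB^+$ is bounded and satisfies $M+\eta_0B=0$.
2. For every nonrandom sequence $j_n\in\{1,\dots,J\}$, $\bar b_{j_n}-b_{j_n}=O_p(T_0^{-1/2})$ and $\bar m_{j_n}-m_{j_n}=O_p(n^{-1/2})$. For every admissible sequence, $w_0(\delta_n)=O_p(T_0^{-1/2})$.

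By part 1, every $\delta\in D_0$ gives the same effect $\beta_{0,n}=m_0+\eta_0b_0$. For nonrandom $(\delta,\eta)$,
$$\mathbb E\,\psi_0(\delta,\eta)-\beta_{0,n}=(\eta-\eta_0)(b_0-B\delta). \tag{3}$$
When both nuisance parameters are fitted to all $J$ columns, the usual bound on each factor in (3) involves the largest of $J$ sampling errors. The anchors avoid this.

The estimator takes as input a set of anchors $S\subseteq\{1,\dots,J\}$ and initial weights $\check\delta$. Let $\bar B_S^\dagger$ be the Moore–Penrose inverse of $\bar B_S$ after its singular values not exceeding a cutoff $\rho_n$ are set to zero. With $I$ the $J\times J$ identity, define
$$\hat\delta=\check\delta+I_S\bar B_S^\dagger w_0(\check\delta),\qquad \hat\eta=-\bar M_S\bar B_S^\dagger,\qquad \tilde\beta=\psi_0(\hat\delta,\hat\eta). \tag{4}$$
Since $(\bar M_S+\hat\eta\bar B_S)\bar B_S^\dagger=0$, we also have $\tilde\beta=\psi_0(\check\delta,\hat\eta)$. The point estimate is therefore an orthogonalized SCE with the initial weights, which may lie in the simplex. The corrected weights $\hat\delta$ are needed only for the standard error. Their population counterpart is
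$$\delta^*=\check\delta+I_SB_S^+(b_0-B\check\delta).$$

**Assumption 2.2** For some nonrandom $\kappa_n>0$:

1. The total variation distance between the joint law of $(S,\check\delta)$ and the main sample, and the product of their two marginal laws, tends to zero.
2. Wpa1, $|S|\le C$, $\|\check\delta\|_1\le C$, $\sigma_r(B_S)\ge c\kappa_n$ and $|b_0-B\check\delta|\le C\kappa_n$.
3. $\sqrt{T_0}\rho_n\to\infty$ and $\rho_n/\kappa_n\to0$.

The initial weights need not converge, and their imbalance may be of the same order as the signal $\kappa_n$. Part 3 implies that $e_n=1/(\sqrt{T_0}\kappa_n)\to0$. Let $P=BB^+$.

**Lemma 2.1 (Adaptivity without Convergence)** Under Assumptions 2.1 and 2.2, $\delta^*\in D_0$ and $\|\delta^*\|_1\le C$ wpa1, and
$$\sqrt n\{\tilde\beta-\psi_0(\delta^*,\eta_0)\}=O_p(e_n).$$
In addition,
$$\|\hat\delta-\delta^*\|_1=O_p(e_n),\qquad \|\hat\eta-\eta_0\|=O_p\big(e_n\sqrt{T_0/n}\big),\qquad B(\hat\delta-\delta^*)=Pw_0(\delta^*)+o_p(T_0^{-1/2}).$$

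### 2.2 IV Synthetic Control Example

Let $Z_t\in\mathbb R^q$ be instruments and set $b_{jt}=Z_tY_{jt}$ and $m_{jt}=Y_{jt}$. These are the moments in Fry's Corollary 4.1. Write $\Delta^J$ for the unit simplex.

**Condition 1 (Linear Factor Model)** For $i=0,\dots,J$,
$$Y_{it}=\beta_t1\{i=0,\ t\in\mathcal T_1\}+f_t\mu_i+\epsilon_{it},$$
where $f_t$ is a row vector of fixed length $R$, and $\beta_t$ and $\mu_i$ are nonrandom.

1. $\max_i|\mu_i|\le C$, the matrix $\mu_{\mathcal J}=(\mu_1,\dots,\mu_J)$ is non-zero, and $\mu_0=\mu_{\mathcal J}\delta$ for some $\delta\in\Delta^J$.
2. Let $\bar\Gamma$ be the average of $Z_tf_t$ over the $T_*$ main pre-treatment periods and $\bar f$ the average of $f_t$ over $\mathcal T_1$. The matrix $\Gamma=\mathbb E\bar\Gamma$ has $R$ singular values in $[c,C]$, and $|\mathbb E\bar f|\le C$. Also $\bar\Gamma-\Gamma=O_p(T_0^{-1/2})$ and $\bar f-\mathbb E\bar f=O_p(T_1^{-1/2})$.
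3. For some $\gamma>2$, the variables $Z_t\epsilon_{it}$ ($t\in\mathcal T_0$) and $\epsilon_{it}$ ($t\in\mathcal T_1$) have mean zero and $\gamma$th absolute moments at most $C$. The strong mixing coefficients of $(Z_t,\epsilon_{0t},\dots,\epsilon_{Jt})$ satisfy $\sum_k\alpha_{\rm mix}(k)^{1-2/\gamma}<\infty$.

Mixing coefficients are understood as suprema over dates and over $n$. The target is the ATT, $\beta_{0,n}=T_1^{-1}\sum_{t\in\mathcal T_1}\beta_t$. The shocks of the controls may be arbitrarily correlated with one another.

## 3 Pilot Estimation of Anchors and Weights

The *pilot sample* consists of the first $N\le T_0-T_*$ periods. Any periods between it and the main sample are discarded. Let $b_j^\circ=N^{-1}\sum_{t\le N}\mathbb Eb_{jt}$, let $\check b_j$ be a pilot estimate of $b_j^\circ$, and let $\check B=(\check b_1,\dots,\check b_J)$. For a compact parameter space $D_n$ on which $\|\delta\|_1\le C$, take
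$$\check\delta\in\arg\min_{\delta\in D_n}|\check b_0-\check B\delta|. \tag{5}$$
Fix a tolerance $\tau>0$ and select the anchors in two steps.

1. Among the bases of the column space of $\check B$ formed by its own columns, let $S$ index one that spans the largest volume. If $\check B=0$, take $S=\{1\}$.
2. While some $\check b_j$ with $j\ge1$ lies outside $(1+\tau)\operatorname{conv}\{\pm\check b_i:i\in S\}$, add the first such $j$ to $S$.

For fixed $q$ this takes time polynomial in $J$. Neither step uses the number of factors or their strength.

### 3.1 Factor Strength and Rate of Convergence

**Assumption 3.1**

1. $D_0\cap D_n$ is non-empty, and $b_j=\Lambda b_j^\circ$ for $j=0,\dots,J$, where $\|\Lambda\|+\|\Lambda^{-1}\|\le C$.
2. There are a nonrandom symmetric matrix $\Sigma$ with eigenvalues in $[c,C]$ and constants $a_n>0$ such that $\max_{0\le j\le J}|\Sigma^{-1/2}(\check b_j-b_j^\circ)|\le a_n$ wpa1. For every nonrandom sequence $j_n$, $\check b_{j_n}-b^\circ_{j_n}=o_p(a_n)$.
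3. The total variation distance between the joint law of the pilot and main samples and the product of their laws tends to zero.

When the means are constant before treatment, $\Lambda$ is the identity. The researcher does not need to know $\Sigma$. Let $x_j=\Sigma^{-1/2}b_j^\circ$, and define the *factor strength*
$$\kappa_n=\min\Big\{\max_{1\le j\le J}|v'x_j|\ :\ v\in\operatorname{span}(x_1,\dots,x_J),\ |v|=1\Big\}. \tag{6}$$
For $\kappa_n$ to be large, each direction needs only one control that loads on it. I call the factors *strong* if $\kappa_n\ge c$.

**Lemma 3.1 (Anchor Selection)** The selection rule always gives $|S|\le q+\lceil2q/\tau\rceil^q$ and
$$\max_{1\le j\le J}|v'\check b_j|\le(1+\tau)\max_{j\in S}|v'\check b_j|\qquad\text{for all }v\in\mathbb R^q. \tag{7}$$
If Assumption 3.1 holds, then $|b_0-B\check\delta|\le Ca_n$ wpa1. If also $\liminf\kappa_n/a_n>1+\tau$, then Assumptions 2.2.1 and 2.2.2 hold.

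A direct perturbation argument would charge the error $a_n$ twice, once to the best control and once to the selected one. The proof charges it only to the selected one, which is what makes the constant sharp. The next lemma provides the matching value of $a_n$.

**Lemma 3.2 (Rate of Convergence of the Pilot Estimates)** Suppose that $J\to\infty$ and $\lambda=\sqrt{\log(J)/N}\to0$. Suppose also that $N^{-1}\operatorname{Var}(\sum_{t\le N}b_{jt})\preceq\Sigma$ for all $j\ge0$, where $\Sigma$ has eigenvalues in $[c,C]$, and that one of the following holds.

(a) For some $\gamma>2$ and $a>\gamma/(\gamma-2)$, $\max_{j,t}\mathbb E|b_{jt}|^\gamma\le C$, and the process $(b_{0t},\dots,b_{Jt})$ is absolutely regular with $\beta_{\rm mix}(k)\le Ck^{-a}$. The estimate $\check b_j$ is the pilot average after each coordinate of $b_{jt}$ is clipped to $[-L,L]$, where $L=\lambda^{-1/(\gamma-1)}\log(1/\lambda)$.

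(b) $b_{jt}=Z_tY_{jt}$, and for each $j$ the stacked vector $(Z_t,Y_{jt})_{t\le N}$ is Gaussian with a covariance matrix of operator norm at most $C$. The estimate $\check b_j$ is the pilot average.

Then Assumption 3.1.2 holds with $a_n=(1+\zeta)\sqrt{2\log(J)/N}$ for every fixed $\zeta>0$.

### 3.2 IV Synthetic Control Example Continued

In the example I take $D_n=\Delta^J$ and impose the following.

**Condition 2** The hypotheses of Lemma 3.2 and Assumption 3.1.3 hold, and $\Gamma^\circ=N^{-1}\sum_{t\le N}\mathbb E[Z_tf_t]$ has $R$ singular values in $[c,C]$.

Assumption 3.1.3 holds if the observed panel is absolutely regular and the gap $\ell$ between the two samples diverges. It can also hold when mixing is not uniform in $J$. For instance, let the shocks be mutually independent stationary Gaussian AR(1) processes with coefficients at most $\varrho<1$ in absolute value, independent of an absolutely regular $(Z_t,f_t)$. The mutual information between the shocks on the two sides of the gap is at most $CJ\varrho^{2\ell}$. By Pinsker's inequality, $\ell=\lceil\sqrt{T_0\log J}\rceil=o(T_0)$ suffices.

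## 4 Variance Estimation and Inference

Let $\Omega_0(\delta)=T_*\operatorname{Var}(w_0(\delta))$, $\Omega_1(\delta)=T_1\operatorname{Var}(z_0(\delta))$, and
$$V(\delta)=\frac n{T_1}\Omega_1(\delta)+\frac n{T_*}\eta_0\Omega_0(\delta)\eta_0'.$$

**Assumption 4.1** For every admissible sequence $\delta_n$:

1. $\Omega_0(\delta_n)$ and $\Omega_1(\delta_n)$ are bounded. Along any subsequence on which they converge, $\sqrt{T_*}w_0(\delta_n)$ and $\sqrt{T_1}\{z_0(\delta_n)-\beta_{0,n}\}$ converge jointly to independent centered normal vectors with the limiting covariances.
2. The smallest eigenvalue of $V(\delta_n)$ has a positive lower limit.

**Proposition 4.1 (Asymptotic Normality)** Under Assumptions 2.1, 2.2 and 4.1, the eigenvalues of $V(\delta^*)$ lie in $[c,C]$ wpa1, and
$$V(\delta^*)^{-1/2}\sqrt n(\tilde\beta-\beta_{0,n})\overset d\to\mathcal N(0,I_p).$$

The matrix $V(\delta^*)$ depends on $(S,\check\delta)$ and may remain random in the limit. This does not affect testing, because it cancels from the studentized statistic.

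Fix $K\ge p$ and continuous functions $\phi_0=1,\phi_1,\dots,\phi_K$ that are orthonormal in $L^2[0,1]$. For a series $y_1,\dots,y_T$ on either block of the main sample and $k\ge1$, write
$$\bar y^{(k)}=T^{-1}\sum_{i=1}^T\phi_k(i/T)(y_i-\bar y).$$
Define $w_k,z_k,\psi_k$ in the same way as $w_0,z_0,\psi_0$, using these weighted averages. The variance estimator and Wald statistic are
$$\hat V=\frac nK\sum_{k=1}^K\psi_k(\hat\delta,\hat\eta)\psi_k(\hat\delta,\hat\eta)',\qquad \mathbb W_n=n(\tilde\beta-\beta_{0,n})'\hat V^{-1}(\tilde\beta-\beta_{0,n}).$$
When $p=1$, let $\mathbb T_n=\sqrt n(\tilde\beta-\beta_{0,n})/\hat V^{1/2}$.

**Assumption 4.2**

1. There are nonrandom $d_0=\beta_{0,n},d_1,\dots,d_K$ such that, in the setting of Assumption 4.1.1, the pairs $\big(\sqrt{T_*}w_k(\delta_n),\sqrt{T_1}\{z_k(\delta_n)-d_k\}\big)$, $k=0,\dots,K$, converge jointly to independent copies of the limit there.
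2. For $k=1,\dots,K$ there are random matrices $G_k,F_k$, each within $o_p(1)$ of a bounded nonrandom sequence, such that for every nonrandom sequence $j_n\ge1$,
$$\bar b^{(k)}_{j_n}=G_kb_{j_n}+O_p(T_0^{-1/2}),\qquad \bar m^{(k)}_{j_n}=F_kb_{j_n}+O_p(n^{-1/2}).$$

The terms $G_k,F_k,d_k$ measure slow movement in the factor moments and treatment effects within a block. I say there is *no drift* if $G_k$, $F_k$ and $\sqrt nd_k$ tend to zero in probability for each $k\ge1$.

**Proposition 4.2 (Fixed-Smoothing Inference)** Suppose Assumptions 2.1, 2.2, 4.1 and 4.2 hold. If there is no drift, then
$$\frac{K-p+1}{pK}\mathbb W_n\overset d\to F_{p,K-p+1},\qquad\text{and}\qquad\mathbb T_n\overset d\to t_K\ \text{ when }p=1.$$
With or without drift, when $p=1$, $\limsup\mathbb P(|\mathbb T_n|\ge x)\le\mathbb P(|t_K|\ge x)$ for every $x>0$.

### 4.1 IV Synthetic Control Example Continued

**Condition 3** For every admissible sequence, with $\nu_t=\epsilon_{0t}-\sum_j\delta_{n,j}\epsilon_{jt}$:

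1. $\liminf V(\delta_n)>0$.
2. For each $u\in(0,1)$, the sum of $Z_t\nu_t$ over the first $\lfloor uT_*\rfloor$ main pre-treatment periods has variance $uT_*\Omega_0(\delta_n)+o(T_*)$. The sum of $\nu_t$ over the first $\lfloor uT_1\rfloor$ post-treatment periods has variance $uT_1\Omega_1(\delta_n)+o(T_1)$.
3. The weighted averages $\bar\Gamma^{(k)}$ of $Z_tf_t$ and $\bar f^{(k)}$ of $f_t$ are each within $o_p(1)$ of a bounded nonrandom sequence.

Part 1 rules out a degenerate limit. It holds, for example, if $T_1=O(T_0)$ and the treated unit's shocks are uncorrelated with those of the controls and have long-run variance bounded away from zero. Part 2 holds under covariance stationarity within blocks.

**Corollary 4.1** Suppose Conditions 1, 2 and 3.1 hold, $\rho_n=(\log J)^{1/4}T_0^{-1/2}$, and
$$\liminf\frac{N\kappa_n^2}{2\log J}>(1+\tau)^2. \tag{8}$$

(a) $V(\delta^*)\in[c,C]$ wpa1, and $\sqrt{n/V(\delta^*)}\,(\tilde\beta-\beta_{0,n})\overset d\to\mathcal N(0,1)$.

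(b) If all of Condition 3 holds, the two-sided test with $t_K$ critical values has asymptotic size no larger than its nominal level, whatever the sequence $\beta_t$.

(c) If in addition $\bar\Gamma^{(k)}$, $\bar f^{(k)}$ and $\sqrt n\bar\beta^{(k)}$ tend to zero in probability for $k\ge1$, then $\mathbb T_n\overset d\to t_K$.

The ratio $N/T_0$ may be any constant below one, and $\tau$ may be any positive constant. With stationary pre-treatment data, (8) can therefore be met whenever $\liminf T_0\kappa_n^2/(2\log J)>1$. If that ratio diverges, every fixed choice of the two constants works. In particular, with strong factors, (1) is replaced by $\log J=o(T_0)$.

**Remark 4.1 (Precision)** Near the threshold the pilot uses most of the pre-treatment data, which raises the variance by a constant factor. Away from the threshold this cost can be removed. Suppose the pre-treatment data are stationary and $T_0\kappa_n^2/\log J\to\infty$. Take $T_*/T_0\to1$, with $N$ large enough that $a_n/\kappa_n\to0$. In place of (5), run Fry's program on the pilot:
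$$\check\delta=\arg\min\{|\delta|:\delta\in\Delta^J,\ \|\check b_0-\check B\delta\|_\infty\le\lambda_\delta\},\qquad a_n\ll\lambda_\delta\ll\kappa_n.$$
Then $|b_0-B\check\delta|\le C\lambda_\delta$ wpa1, so Assumption 2.2 still holds and $\|\delta^*-\check\delta\|_1=O_p(\lambda_\delta/\kappa_n)=o_p(1)$.

Fry's target $\delta_{0,n}$ is the shortest vector in $D_0\cap\Delta^J$. It is feasible wpa1, so $|\delta^*|\le|\delta_{0,n}|+o_p(1)$. His target for $\eta$ is $\eta_0$. The variance bound that his penalty minimizes is thus asymptotically no larger here. Whenever $\|\check\delta-\delta_{0,n}\|_1=o_p(1)$, as his theory requires, Lemma A1(a) also gives $V(\delta^*)-V(\delta_{0,n})=o_p(1)$, so the asymptotic variances agree.

## 5 Sharpness of the Threshold

The difficulty below the threshold is that the one informative control cannot be located. Fix $1\le R\le q$, let $\theta=\theta_n\in(0,1]$, and let $\iota_1,\dots,\iota_R$ be the coordinate vectors of $\mathbb R^R$. For $j\in\{R,\dots,J\}$ and $h\in[0,1]$, define a design $\mathbb P_{j,h}$ as follows.

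- The $Z_t$ are independent and uniform on $\{-1,1\}^q$. The $\epsilon_{it}$ are independent standard normal variables, independent of the instruments.
- Before treatment $f_t=(Z_{1t},\dots,Z_{Rt})$, and afterwards $f_t=h\iota_1'$.
- $\mu_0=\mu_j=\theta\iota_1$, and $\mu_i=\sqrt\theta\,\iota_{i+1}$ for $1\le i<R$. All other loadings are zero.
- $\beta_t=-h\theta$ in every post-treatment period.

Control $j$ alone matches the treated unit, so $s=1$. In the pre-treatment periods $\operatorname{Var}(Z_tY_{it})\preceq\Sigma=(1+\theta)I_q$, and (6) gives
$$\kappa_n=\theta\big/\sqrt{(1+\theta)\{1+(R-1)\theta\}}. \tag{9}$$

**Proposition 5.1 (Impossibility below the Threshold)** Suppose $J\to\infty$, $T_1=O(T_0)$ and $\limsup T_0\theta^2/(2\log J)<1$. There is $h_0\in(0,1]$ such that the family $\mathcal F_n=\{\mathbb P_{j,h}:R\le j\le J,\ 0\le h\le h_0\}$ has these properties.

(a) For every estimator $\hat\beta$ and every nonnegative sequence $r_n=o(\theta)$,
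$$\inf_{\mathbb P\in\mathcal F_n}\mathbb P(|\hat\beta-\beta_{0,n}|\le r_n)\to0.$$

(b) If a confidence interval has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F_n$, then under some member of $\mathcal F_n$ its length is at least $h_0\theta$ with probability at least $1-2\alpha-o(1)$.

Taking $\theta=1$ shows that uniform consistency is impossible even with strong factors once $\liminf\log(J)/T_0>1/2$. The requirement $\log J=o(T_0)$ therefore cannot be weakened to $\log J=O(T_0)$.

To state the upper and lower bounds on one class, let $\mathcal P_n(\vartheta)$ contain the factor models that satisfy Conditions 1.1 and 1.3 and the following.

- The vectors $(Z_t,f_t,\epsilon_{0t},\dots,\epsilon_{Jt})$ are independent over time and identically distributed within each of $\mathcal T_0$ and $\mathcal T_1$.
- The $\gamma$th absolute moments of $Z_tf_t$ before treatment and of $f_t$ after treatment are at most $C$, and $\sigma_R(\Gamma)\ge c$.
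- After treatment, $\epsilon_{0t}$ is uncorrelated with the other shocks and has variance at least $c$.
- For some $\Sigma$ with eigenvalues in $[c,C]$, $\operatorname{Var}(Z_tY_{jt})\preceq\Sigma$ for all $j\ge0$ and $t\in\mathcal T_0$, and $T_0\kappa_n^2\ge2\vartheta\log J$.

The constants are fixed, with $c\le1$ and $C$ large enough to accommodate the designs $\mathbb P_{j,h}$.

**Corollary 5.1 (Sharp Threshold)** Let $J\to\infty$, $\log J=o(T_0)$ and $T_1\asymp T_0$.

(a) If $\vartheta>1$, then for suitable constants $N/T_0$ and $\tau$, the estimator (4) is $\sqrt n$-consistent and asymptotically normal in the sense of Corollary 4.1(a), uniformly over $\mathcal P_n(\vartheta)$.

(b) If $0\le\vartheta<1$, the minimax rate over $\mathcal P_n(\vartheta)$ is $\sqrt{\log(J)/n}$. The estimator $z_0(\check\delta)$ has error $O_p(\sqrt{\log(J)/n})$ uniformly, and no estimator has error $o_p(\sqrt{\log(J)/n})$ uniformly.

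The best attainable rate thus changes by the full factor $\sqrt{\log J}$ as $\vartheta$ crosses one.

## 6 Variations and Connection to Existing Methods

### 6.1 Anchors without Sample Splitting

Assumption 3.1.3 does not follow from the strong mixing condition in Fry (2025). With strong factors it can be avoided, over a range of $J$ wider than (1) allows. The device is the exponential mechanism of McSherry and Talwar (2007), used as in Dwork et al. (2015) to limit the dependence between a selection and the data.

Set $T_*=T_0$. Independently for $k=1,\dots,q$, draw a tuple $S_k\in\{1,\dots,J\}^k$ with probability proportional to
$$\exp\{T_0^{1/4}\sigma_k(\bar B_{S_k})\}.$$
Let $S$ be the set of all indices drawn. Let $\check\delta$ be any nonrandom element of $\Delta^J$, such as equal weights, and compute (4) with $\rho_n=T_0^{-1/4}$.

**Corollary 6.1** Suppose Conditions 1 and 3.1 hold, and $\kappa_n\ge c$ when (6) is computed with $x_j=b_j$. If
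$$\log J=o(T_0^{1/4})\qquad\text{and}\qquad\max_{1\le j\le J}\Big|T_0^{-1}\sum_{t\in\mathcal T_0}Z_t\epsilon_{jt}\Big|=o_p(T_0^{-1/4}),$$
then conclusions (a)–(c) of Corollary 4.1 hold for this estimator.

Given the first of these rates, the second follows from Fry's Condition 2.1. Sparsity is therefore unnecessary under strong mixing as well, although this version need not have the variance described in Remark 4.1.

### 6.2 Connection to the Penalized Estimator

Strong factors in the sense of (6) are implied by Fry's Assumption 3.1.4, on which the proof of his Corollary 4.1 relies. They are also automatic under Condition 1 when the loadings form one fixed sequence.

Apart from the conditions on the pilot sample, I ask for more than he does in one respect. The moment and variance conditions apply to every admissible weight sequence, because no single target is selected. The drift restriction in Corollary 4.1(c) is not listed in his Conditions 1–3, but his Assumptions 2.1* and 4.2.4 play the same role. Some restriction of this kind is needed for an exact $t_K$ limit, since the proof of Proposition 4.2 shows that $\mathbb T_n\overset p\to0$ when $\sqrt n|\bar\beta^{(k)}|\to\infty$ for some $k\ge1$.

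The results here concern moment conditions that are affine in the parameters and use two blocks of periods. They do not replace Fry's high-level propositions for nonlinear moments or for more blocks. The threshold is a minimax statement, so particular designs in which many controls share a weak factor may be easier. I leave the critical case $\vartheta=1$ open.

## References

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105, 493–505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review* 93, 113–132.

Agarwal, P. K., S. Har-Peled and K. R. Varadarajan (2004). Approximating extent measures of points. *Journal of the ACM* 51, 606–635.

Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

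Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 97–114.

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré B* 48, 1148–1185.

Chernozhukov, V., K. Wüthrich and Y. Zhu (2020). Practical and robust t-test based inference for synthetic control and related methods. arXiv:1812.10820.

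Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Preserving statistical validity in adaptive data analysis. *Proceedings of STOC*, 117–126.

Fry, J. (2024). A method of moments approach to asymptotically unbiased synthetic controls. *Journal of Econometrics* 244.

Fry, J. (2025). Orthogonalized synthetic controls. arXiv:2507.00307.

Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

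McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *Proceedings of FOCS*, 94–103.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Phillips, P. C. B. (2005). HAC estimation by automated regression. *Econometric Theory* 21, 116–142.

Qiu, H., X. Shi, W. Miao, E. Dobriban and E. Tchetgen Tchetgen (2022). Doubly robust proximal synthetic controls. arXiv:2210.02014.

Shi, X., K. Li, W. Miao, M. Hu and E. Tchetgen Tchetgen (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.

Sun, Y. (2013). A heteroskedasticity and autocorrelation robust F test using an orthonormal series variance estimator. *Econometrics Journal* 16, 1–26.

Volkonskii, V. A. and Yu. A. Rozanov (1959). Some limit theorems for random functions I. *Theory of Probability and Its Applications* 4, 178–197.

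von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Zhang, J., W. Li, W. Miao and E. Tchetgen Tchetgen (2023). Proximal causal inference without uniqueness assumptions. *Statistics and Probability Letters* 198.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A

**Reduction to nonrandom inputs.** Lemma 2.1 and Propositions 4.1 and 4.2 concern events determined by $(S,\check\delta)$ and the main sample. By Assumption 2.2.1, their probabilities change by $o(1)$ if these two objects are made independent.

Let $\mathcal X_n$ be the set of values of $(S,\check\delta)$ that satisfy the bounds in Assumption 2.2.2. A limit or bound that holds along every nonrandom sequence in $\mathcal X_n$ holds uniformly over $\mathcal X_n$, and can then be integrated over the law of $(S,\check\delta)$. In those three proofs I therefore take $(S,\check\delta)\in\mathcal X_n$ to be nonrandom.

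**Proof of Lemma 2.1:** Write $A=B_S$, $\bar A=\bar B_S$ and $E=\bar A-A$, so that $\|E\|=O_p(T_0^{-1/2})$. Since $\sigma_r(A)\ge c\kappa_n$, the matrices $A$ and $B$ have the same column space. Thus $AA^+=P$ and $\|A^+\|\le C/\kappa_n$. The vector $u^*=A^+(b_0-B\check\delta)$ satisfies $Au^*=b_0-B\check\delta$ and $|u^*|\le C$. Hence $\delta^*$ is admissible, and Assumption 2.1 gives
$$w:=w_0(\delta^*)=O_p(T_0^{-1/2}),\qquad H:=\bar M_S+\eta_0\bar A=O_p(n^{-1/2}).$$

By Weyl's inequality and Assumption 2.2.3, wpa1
$$\sigma_r(\bar A)\ge c\kappa_n/2>\rho_n>\|E\|\ge\sigma_{r+1}(\bar A),$$
where a missing singular value is read as zero. So exactly $r$ singular values are retained, and $\|\bar A^\dagger\|\le C/\kappa_n$.

Define the rank-$r$ orthogonal projections $\bar P=\bar A\bar A^\dagger$, $\bar\Pi=\bar A^\dagger\bar A$ and $\Pi=A^+A$. Then
$$\|(I-\bar P)\bar A\|=\|\bar A(I-\bar\Pi)\|=\sigma_{r+1}(\bar A)\le\|E\|. \tag{10}$$
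For orthogonal projections of equal rank, $\|\bar P-P\|=\|(I-\bar P)P\|$. Substituting $P=(\bar A-E)A^+$ and using (10) gives
$$\|\bar P-P\|\le2\|E\|\,\|A^+\|=O_p(e_n).$$
The same argument for the transposes gives $\|\bar\Pi-\Pi\|=O_p(e_n)$.

Write $\hat\delta-\delta^*=I_Su$. Since $w_0(\check\delta)=\bar Au^*+w$, $\Pi u^*=u^*$, $\bar M_S=H-\eta_0\bar A$ and $\eta_0P=\eta_0$, we obtain
$$u=(\bar\Pi-\Pi)u^*+\bar A^\dagger w=O_p(e_n),$$
$$\hat\eta-\eta_0=\eta_0(\bar P-P)-H\bar A^\dagger=O_p\big(e_n\sqrt{T_0/n}\big),$$
$$\bar M_S+\hat\eta\bar A=H(I-\bar\Pi)-\eta_0(I-\bar P)\bar A=O_p(n^{-1/2}).$$
Therefore
$$\tilde\beta-\psi_0(\delta^*,\eta_0)=(\hat\eta-\eta_0)w-(\bar M_S+\hat\eta\bar A)u=O_p(e_nn^{-1/2}).$$
Finally, $B(\hat\delta-\delta^*)=Au=\bar Au-Eu$, so
$$B(\hat\delta-\delta^*)=\bar Pw-\bar A(I-\bar\Pi)(\Pi-\bar\Pi)u^*-Eu=Pw+O_p(e_nT_0^{-1/2}).\qquad\square$$

**Proof of Lemma 3.1:** The first two claims are trivial if $\check B=0$. Otherwise, Cramer's rule and the maximality of the volume show that every column of $\check B$ has coordinates in $[-1,1]$ in the basis from step 1. Partition this coordinate cube into at most $\lceil2q/\tau\rceil^q$ cells of side at most $\tau/q$.

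If column $j$ shares a cell with some $i\in S$, then $\check b_j-\check b_i$ is a combination of the basis columns whose absolute coefficients sum to at most $\tau$. In that case $j$ cannot be added. Step 2 thus adds at most one index per cell, which bounds $|S|$. The stopping rule gives (7).

Assumption 3.1.2 implies that wpa1
$$\sup_{\delta\in D_n}\Big|(\check b_0-\check B\delta)-\Big(b_0^\circ-\sum_j\delta_jb_j^\circ\Big)\Big|\le Ca_n.$$
Comparing $\check\delta$ in (5) with an element of $D_0\cap D_n$, and then multiplying by $\Lambda$, gives $|b_0-B\check\delta|\le Ca_n$.

Now suppose $\liminf\kappa_n/a_n>1+\tau$. Choose $\tau'>0$ such that
$$\limsup a_n/\kappa_n<\{(1+\tau)(1+\tau')\}^{-1}.$$
Apply the selection rule with tolerance $\tau'$ to the nonrandom vectors $x_1,\dots,x_J$, and call the result $S^\circ$. This set is nonrandom and has bounded size. With $\check x_j=\Sigma^{-1/2}\check b_j$, the second part of Assumption 3.1.2 therefore gives $\max_{j\in S^\circ}|\check x_j-x_j|=o_p(a_n)$.

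Inequality (7) also holds for the $\check x_j$, because it holds for every $v$. Wpa1, simultaneously for all unit vectors $v$ in the span of $x_1,\dots,x_J$,
$$\max_{j\in S}|v'x_j|\ \ge\ \max_{j\in S}|v'\check x_j|-a_n\ \ge\ \frac{\max_{j\in S^\circ}|v'\check x_j|}{1+\tau}-a_n\ \ge\ \frac{\kappa_n}{(1+\tau)(1+\tau')}-a_n-o_p(a_n)\ \ge\ c\kappa_n.$$
This span has dimension $r$, so the matrix $X_S=(x_j)_{j\in S}$ has $\sigma_r(X_S)\ge c\kappa_n$. Since $B_S=\Lambda\Sigma^{1/2}X_S$ and eventually $a_n\le\kappa_n$, Assumption 2.2.2 follows. Assumption 2.2.1 follows from Assumption 3.1.3. $\square$

**Proof of Lemma 3.2:** For every $\zeta>0$ there is a finite set of unit vectors $v\in\mathbb R^q$ over which $|x|\le(1+\zeta)\max_vv'x$ for all $x$. Since $\zeta$ is arbitrary, the uniform bound follows once we show, for each fixed unit $v$ and each $\zeta>0$, that wpa1
$$\max_{0\le j\le J}v'\Sigma^{-1/2}(\check b_j-b_j^\circ)\le(1+\zeta)\sqrt2\lambda. \tag{11}$$
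Put $x_n=(1+\zeta)\log J=(1+\zeta)N\lambda^2$, so that $(J+1)e^{-x_n}\to0$.

*Case (a).* Let $\omega=\log(1/\lambda)$ and let $b_{jt}^L$ be the clipped vector. The clipping bias is at most $CL^{1-\gamma}=o(\lambda)$. Set
$$y_{jt}=v'\Sigma^{-1/2}(b^L_{jt}-\mathbb Eb^L_{jt}),\qquad\text{so that }|y_{jt}|\le CL.$$
The part removed by clipping has bounded $\gamma$th moments, and its second moments tend to zero uniformly. By Lemma A1(a), $\operatorname{Var}(\sum_{t\le N}y_{jt})\le\{1+o(1)\}N$ uniformly in $j$. For a single nonrandom index, the estimation error is thus $o(\lambda)+O_p(N^{-1/2})$, which is $o_p(\lambda)$ because $J\to\infty$.

Cut the pilot into alternating long and short intervals of lengths $l_1=\lceil(\lambda L\omega)^{-1}\rceil$ and $l_2=\lceil l_1/\omega\rceil$. Then $l_2\asymp\lambda^{-(\gamma-2)/(\gamma-1)}\omega^{-3}\to\infty$ and $l_2/l_1\to0$. Since $a(\gamma-2)>\gamma$,
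$$Ll_1\lambda\to0,\qquad L\beta_{\rm mix}(l_2)\le C\lambda^{\{a(\gamma-2)-1\}/(\gamma-1)}\omega^{1+3a}=o(\lambda). \tag{12}$$

Let $U_{ji}$ be the sum of $y_{jt}$ over the $i$th long interval. Berbee's (1979) coupling lemma, applied successively to the vectors $(U_{ji})_{j\le J}$, gives vectors $(U^*_{ji})_{j\le J}$ that are independent across $i$. Each has the same law as the original and differs from it with probability at most $\beta_{\rm mix}(l_2)$. Hence
$$\mathbb E\max_j\Big|\sum_i(U_{ji}-U_{ji}^*)\Big|\le CNL\beta_{\rm mix}(l_2)=o(N\lambda).$$

Bernstein's inequality states that a sum of independent centered variables bounded by $b$, with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+bx$ with probability at most $e^{-x}$. Here $b=CLl_1$, and $\sigma^2=\{1+o(1)\}N$ by Lemma A1(b). A union bound with $x=x_n$, together with (12), gives
$$\max_j\sum_iU^*_{ji}\le N\lambda\big\{\sqrt{2(1+\zeta)}+o(1)\big\}\qquad\text{wpa1}.$$
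For the short intervals the same argument applies with $\sigma^2=o(N)$, so they contribute $o_p(N\lambda)$. This proves (11).

*Case (b).* The variable $Q_j=Nv'\Sigma^{-1/2}(\check b_j-b_j^\circ)$ is a centered quadratic polynomial in a Gaussian vector. After diagonalization,
$$Q_j=\sum_i\{c_i(g_i^2-1)+\tilde c_ig_i\},$$
where the $g_i$ are independent standard normal, $|c_i|\le C$, and $\sum_i(2c_i^2+\tilde c_i^2)=\operatorname{Var}(Q_j)\le N$. For $0<u<1/(2C)$,
$$\log\mathbb Ee^{uQ_j}=\sum_i\Big\{-uc_i-\tfrac12\log(1-2uc_i)+\frac{u^2\tilde c_i^2}{2(1-2uc_i)}\Big\}\le\frac{Nu^2}{2(1-2Cu)}.$$
Chernoff's bound gives $\mathbb P(Q_j>\sqrt{2Nx}+2Cx)\le e^{-x}$ (Boucheron, Lugosi and Massart, 2013, section 2.4). A union bound with $x=x_n$ proves (11). The claim for a single index follows from Chebyshev's inequality. $\square$

**Proof of Proposition 4.1:** After the reduction, $\delta^*$ is admissible, so Assumption 4.1 bounds the eigenvalues of $V(\delta^*)$. Every subsequence has a further subsequence along which $\Omega_0(\delta^*)$, $\Omega_1(\delta^*)$, $\eta_0$, $n/T_*$ and $n/T_1$ converge. By Lemma 2.1,
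$$\sqrt n(\tilde\beta-\beta_{0,n})=\sqrt{\frac n{T_1}}\sqrt{T_1}\{z_0(\delta^*)-\beta_{0,n}\}+\sqrt{\frac n{T_*}}\,\eta_0\sqrt{T_*}w_0(\delta^*)+o_p(1).$$
Along the further subsequence, the right side converges to a centered normal vector with covariance $\lim V(\delta^*)$. Standardizing gives the same limit along every such subsequence. $\square$

**Proof of Proposition 4.2:** Keep the notation $u$ and $w$ from the proof of Lemma 2.1. For $k\ge1$, Assumption 4.2.2 and that lemma give
$$w_k(\hat\delta)=w_k(\delta^*)-\bar B_S^{(k)}u=w_k(\delta^*)-G_kPw+o_p(T_0^{-1/2}),$$
$$z_k(\hat\delta)=z_k(\delta^*)-\bar M_S^{(k)}u=z_k(\delta^*)-F_kPw+o_p(n^{-1/2}).$$
In particular $w_k(\hat\delta)=O_p(T_0^{-1/2})$, so $(\hat\eta-\eta_0)w_k(\hat\delta)=o_p(n^{-1/2})$.

With $V=V(\delta^*)$, define
$$\xi_k=\sqrt n\,V^{-1/2}\{\psi_k(\delta^*,\eta_0)-d_k\},\qquad\Delta_k=\sqrt n\,V^{-1/2}\{d_k-(F_k+\eta_0G_k)Pw\}.$$
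Then
$$\sqrt n\,V^{-1/2}(\tilde\beta-\beta_{0,n})=\xi_0+o_p(1),\qquad\sqrt n\,V^{-1/2}\psi_k(\hat\delta,\hat\eta)=\xi_k+\Delta_k+o_p(1)\quad(k\ge1).$$
Pass to a subsequence as in the previous proof, along which $P$ and the nonrandom approximations to $F_k,G_k$ also converge. By Assumption 4.2.1, $(\xi_0,\dots,\xi_K)$ converges to independent $\mathcal N(0,I_p)$ vectors $(\xi_0^\infty,\dots,\xi_K^\infty)$.

With no drift, $\Delta_k=o_p(1)$, and
$$\mathbb W_n\overset d\to\xi_0^{\infty\prime}\Big(K^{-1}\sum_{k=1}^K\xi_k^\infty\xi_k^{\infty\prime}\Big)^{-1}\xi_0^\infty.$$
This is Hotelling's $T^2$ distribution, which gives the $F$ limit. The $t_K$ limit follows in the same way.

Now allow drift and let $p=1$. If $\max_{k\ge1}\sqrt n|d_k|\to\infty$ along a further subsequence, then $\hat V\to\infty$ and $\mathbb T_n\to0$ in probability along it. Otherwise we may assume that each $\sqrt nd_k$ converges, and then
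$$\mathbb T_n\overset d\to\xi_0^\infty\Big/\Big\{K^{-1}\sum_{k=1}^K(\xi_k^\infty+\Delta_k^\infty)^2\Big\}^{1/2}.$$
Here $\xi_0^\infty$ and the $\Delta_k^\infty$ are functions of the limiting pair with $k=0$, so they are jointly independent of $\xi_1^\infty,\dots,\xi_K^\infty$. Conditionally on them, the sum in the denominator is a noncentral $\chi^2_K$ variable, which is stochastically at least as large as a central one. The tail bound follows by integrating and applying the portmanteau theorem. $\square$

**Proof of Corollary 4.1:** Condition 1 gives $b_j=\Gamma\mu_j$ for all $j$, $m_j=(\mathbb E\bar f)\mu_j$ for $j\ge1$, and $m_0=\bar\beta+(\mathbb E\bar f)\mu_0$. Since $\Gamma$ has full column rank, $D_0=\{\delta:\mu_{\mathcal J}\delta=\mu_0\}$ and $\beta_{0,n}=\bar\beta$. The bounded matrix $\eta=-(\mathbb E\bar f)\Gamma^+$ solves $M+\eta B=0$, and $\eta_0=\eta P$. This verifies Assumption 2.1.1.

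For an admissible sequence the factors cancel. Using the superscript $(0)$ for a plain average,
$$w_k(\delta_n)=\overline{Z\nu}^{(k)},\qquad z_k(\delta_n)=\bar\beta^{(k)}+\bar\nu^{(k)}.$$
The variables $Z_t\nu_t$ before treatment and $\nu_t$ after treatment have bounded $\gamma$th moments by Minkowski's inequality. For a nonrandom sequence $j\ge1$, Lemma A1(a) gives
$$\bar b_j^{(k)}=\bar\Gamma^{(k)}\Gamma^+b_j+O_p(T_0^{-1/2}),\qquad\bar m_j^{(k)}=\bar f^{(k)}\Gamma^+b_j+O_p(T_1^{-1/2}).$$
For $k=0$, these displays, Lemma A1(a) and Condition 1.2 verify Assumption 2.1.2. For $k\ge1$, Condition 3.3 gives Assumption 4.2.2 with $G_k=\bar\Gamma^{(k)}\Gamma^+$ and $F_k=\bar f^{(k)}\Gamma^+$. Set $d_k=\bar\beta^{(k)}$.

Within each block, Lemma A1(c) and the Cramér–Wold device give joint normal limits for the normalized weighted sums along any subsequence where their covariances converge. Deleting the first $\lfloor\sqrt{T_1}\rfloor$ post-treatment terms changes these sums by $o_p(1)$ and separates the blocks by a diverging gap. The limits for the two blocks are therefore independent. Together with Condition 3.1, this verifies Assumption 4.1.

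For Assumption 4.2.1 it remains to compute the covariances. Take a block of length $T$, and let $\Omega$ be the corresponding matrix $\Omega_0$ or $\Omega_1$. By (13) below, normalized sums over disjoint intervals have covariance
$$O\Big(T^{-1}\sum_{k\le T}k\,\alpha_{\rm mix}(k)^{1-2/\gamma}\Big)=o(1).$$
Condition 3.2 then implies that normalized sums weighted by step functions $\phi$ and $\tilde\phi$ have covariance $\Omega\int_0^1\phi\tilde\phi+o(1)$. Uniform approximation and Lemma A1(a) extend this to continuous weights. Demeaning changes $\phi_k$ by a constant that tends to $\int_0^1\phi_k=0$. Orthonormality now gives Assumption 4.2.1.

Finally, $b_j^\circ=\Gamma^\circ\mu_j$. Let $\Lambda$ equal $\Gamma(\Gamma^\circ)^+$ on the column space of $\Gamma^\circ$, and let it map the orthogonal complement isometrically onto the orthogonal complement of the column space of $\Gamma$. This verifies Assumption 3.1.1.

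By (8), we can choose $\zeta$ in Lemma 3.2 so small that $\liminf\kappa_n/a_n>1+\tau$. Lemma 3.1 gives Assumptions 2.2.1 and 2.2.2. Assumption 2.2.3 holds because $J\to\infty$ and $\kappa_n\ge c\sqrt{\log(J)/T_0}$. Propositions 4.1 and 4.2 complete the proof. $\square$

**Proof of Proposition 5.1:** Choose $c_0\in(0,1)$ and $h_0\in(0,1]$ such that, for large $n$ and all $h\le h_0$,
$$\omega_h^2:=\theta^2(T_0+h^2T_1)\le2(1-c_0)\log J.$$
Let $\mathbb P_\emptyset$ be the law of the observations obtained from $\mathbb P_{j,h}$ by setting $\mu_j=0$. It depends on neither $j$ nor $h$, since $\beta_t+f_t\mu_0=0$ after treatment. The likelihood ratio of $\mathbb P_{j,h}$ with respect to $\mathbb P_\emptyset$ is
$$L_j=\exp(\omega_hg_j-\omega_h^2/2),\qquad g_j=\frac\theta{\omega_h}\Big(\sum_{t\in\mathcal T_0}Z_{1t}Y_{jt}+h\sum_{t\in\mathcal T_1}Y_{jt}\Big).$$
Under $\mathbb P_\emptyset$, the $g_j$ are independent standard normal given the instruments, and hence unconditionally.

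Let $J'=J-R+1$, and let $\bar{\mathbb P}_h$ be the average of $\mathbb P_{j,h}$ over $j$. Choose $u\in(1,2]$ with $u(1-c_0)<1$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^u\le2\sum\mathbb E|X_j|^u$ for independent centered variables. Since $\mathbb E_\emptyset|L_j-1|^u\le2e^{u(u-1)\omega_h^2/2}$,
$$\mathbb E_\emptyset\Big|\frac1{J'}\sum_jL_j-1\Big|^u\le4(J')^{1-u}e^{u(u-1)\omega_h^2/2}\le CJ^{-(u-1)\{1-u(1-c_0)\}}\to0.$$
Thus the total variation distance between $\bar{\mathbb P}_h$ and $\mathbb P_\emptyset$ tends to zero uniformly in $h\le h_0$.

For (a), fix $k$ distinct values of $h$ in $[0,h_0]$. The $k$ events $\{|\hat\beta+h\theta|\le r_n\}$ are eventually disjoint, so one of them has $\mathbb P_\emptyset$-probability at most $1/k$. Its probability under the corresponding $\bar{\mathbb P}_h$, and hence under some $\mathbb P_{j,h}$, is at most $1/k+o(1)$. Now let $k\to\infty$.

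For (b), coverage under $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_{h_0}$ implies that the interval contains both $0$ and $-h_0\theta$ with $\mathbb P_\emptyset$-probability at least $1-2\alpha-o(1)$. The same then holds under $\bar{\mathbb P}_0$, and hence under some $\mathbb P_{j,0}$. $\square$

**Proof of Corollary 5.1:** For (a), choose $\pi\in(0,1)$ and $\tau>0$ with $\pi\vartheta>(1+\tau)^2$. Set $N=\lfloor\pi T_0\rfloor$ and $T_*=T_0-N$, and use the clipped pilot estimates. Every sequence of designs in $\mathcal P_n(\vartheta)$ satisfies Conditions 1, 2 and 3.1 and inequality (8). Corollary 4.1(a) holds along every such sequence, and therefore uniformly.

For (b), take $N=\lfloor T_0/2\rfloor$ and $T_*=T_0-N$. The weights $\check\delta$ are independent of the post-treatment data. Equation (3) with $\eta=0$ and Lemmas 3.1 and 3.2 give, along every sequence of designs,
$$z_0(\check\delta)-\beta_{0,n}=-\eta_0(b_0-B\check\delta)+O_p(T_1^{-1/2})=O_p\big(\sqrt{\log(J)/n}\big).$$
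For the lower bound, fix $\vartheta'\in(\vartheta,1)$ and set $\theta=\sqrt{2\vartheta'\log(J)/T_0}\to0$. By (9), $\kappa_n/\theta\to1$, so $\mathcal F_n\subseteq\mathcal P_n(\vartheta)$ for large $n$. Apply Proposition 5.1(a). $\square$

**Proof of Corollary 6.1:** The proof of Corollary 4.1 used Condition 2 and (8) only to verify Assumption 2.2, so it suffices to verify that assumption here.

Let $\pi_{\bar B}$ be the law of $(S_1,\dots,S_q)$ given the data, and let $\pi_B$ be the same law with $B$ in place of $\bar B$. The hypotheses give $\varepsilon_n=\max_{j\ge1}|\bar b_j-b_j|=o_p(T_0^{-1/4})$. By Weyl's inequality, $|\sigma_k(\bar B_{S_k})-\sigma_k(B_{S_k})|\le\sqrt q\,\varepsilon_n$ for every tuple. Hence
$$\max|\log(\pi_{\bar B}/\pi_B)|\le2q^{3/2}T_0^{1/4}\varepsilon_n=o_p(1).$$
The joint law of the tuples and the data is therefore within $o(1)$ in total variation of the product of $\pi_B$ and the law of the data. This gives Assumption 2.2.1.

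Let $S^\circ$ index a maximum-volume basis among the columns of $B$. Every column has coordinates in $[-1,1]$ in this basis. For a unit vector $v$ in the column space,
$$\kappa_n\le\max_j|v'b_j|\le\sum_{j\in S^\circ}|v'b_j|\le\sqrt r\,|B_{S^\circ}'v|.$$
Thus $\sigma_r(B_{S^\circ})\ge\kappa_n/\sqrt r$, and
$$\pi_B\Big\{\sigma_r(B_{S_r})<\frac{\kappa_n}{2\sqrt r}\Big\}\le J^r\exp\Big(-\frac{T_0^{1/4}\kappa_n}{2\sqrt r}\Big)\to0.$$
Adding columns cannot reduce $\sigma_r$, so $\sigma_r(B_S)\ge c\kappa_n$ wpa1. Also $|S|\le q^2$ and $|b_0-B\check\delta|\le C$. Since $\kappa_n\ge c$, Assumptions 2.2.2 and 2.2.3 follow. $\square$

**Lemma A1 (Sums of Mixing Arrays)** Let $y_1,\dots,y_T$ be a row of a real triangular array with $T\to\infty$. Suppose that $\mathbb Ey_t=0$, $\mathbb E|y_t|^\gamma\le C$ and $\sum_k\alpha_{\rm mix}(k)^{1-2/\gamma}<\infty$ for some $\gamma>2$.

(a) For every index set $\mathcal I$, $\operatorname{Var}(\sum_{t\in\mathcal I}y_t)\le C|\mathcal I|$. The constant can be replaced by $o(1)$ if $\max_t\mathbb Ey_t^2\to0$.

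(b) Cut $\{1,\dots,T\}$ into alternating intervals of lengths $l_1$ and $l_2$, the last possibly incomplete, where $l_2\to\infty$ and $l_2/l_1\to0$. Let $U_i$ and $\tilde U_i$ be the sums over the long and short intervals. Then
$$\operatorname{Var}\Big(\sum_i\tilde U_i\Big)+\sum_i\operatorname{Var}(\tilde U_i)=o(T),\qquad\sum_i\operatorname{Var}(U_i)=\operatorname{Var}\Big(\sum_ty_t\Big)+o(T).$$

(c) If $T^{-1}\operatorname{Var}(\sum_ty_t)\to\sigma^2\ge0$, then $T^{-1/2}\sum_ty_t\overset d\to\mathcal N(0,\sigma^2)$.

The bounds in (a) and (b) are uniform over arrays with common moment and mixing bounds.

**Proof:** Set $\alpha_{\rm mix}(0)=1$. Davydov's (1968) covariance inequality and the Cauchy–Schwarz inequality give
$$|\operatorname{Cov}(y_t,y_{t+k})|\le\min\big\{C\alpha_{\rm mix}(k)^{1-2/\gamma},\ \max_t\mathbb Ey_t^2\big\}. \tag{13}$$
Summing over $k$ proves the first claim of (a), and dominated convergence proves the second.

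For (b), the short intervals contain at most $Tl_2/l_1$ indices, so the first claim follows from (a). It implies that $\operatorname{Var}(\sum_iU_i)=\operatorname{Var}(\sum_ty_t)+o(T)$. By (13), the absolute covariances between different long intervals sum to at most $CT\sum_{k>l_2}\alpha_{\rm mix}(k)^{1-2/\gamma}=o(T)$. This gives the second claim.

For (c), monotonicity and summability give $\alpha_{\rm mix}(k)=O(k^{-a})$ with $a=\gamma/(\gamma-2)>1$. Fix $\zeta>0$ with $a(1/2-2\zeta)>1/2+\zeta$. By (a), clipping $y_t$ at $\pm T^{\zeta/2}$ and recentering changes the sum by $o(\sqrt T)$ in $L^2$.

Apply (b) to the clipped array with $l_1=\lceil T^{1/2-\zeta}\rceil$ and $l_2=\lceil T^{1/2-2\zeta}\rceil$. The short intervals are negligible. By the inequality of Volkonskii and Rozanov (1959), the characteristic function of $T^{-1/2}\sum_iU_i$ differs from the product of the individual characteristic functions by at most $16(T/l_1)\alpha_{\rm mix}(l_2)\to0$. Finally, $|U_i|/\sqrt T\le CT^{-\zeta/2}$ and $T^{-1}\sum_i\operatorname{Var}(U_i)\to\sigma^2$. Lindeberg's theorem for independent copies of the $U_i$ gives the result. $\square$
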